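# Sublinear Density Estimation via a Shifted Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Andoni, Chen, Indyk, Narayanan and Silwal (ICML 2023) showed how to store $k$ distributions over $[n]$ in polynomial space so that one close to an unknown distribution $p$ can be found from $o(n)$ samples in $o(k)$ time. We give a short proof of their theorem. We apply the map $t\mapsto\sqrt{t+n^{-3/4}}$ to every coordinate and make one Euclidean nearest neighbor query. The analysis consists of two elementary lemmas. It gives the same sample complexity, query time, accuracy and success probability, and improves the space bound from $\tilde O(nk^2)$ to $\tilde O(k^2)$.

## 1 Introduction

In the *density estimation problem*, we preprocess known distributions $v_1,\dots,v_k$ over $[n]$. We then receive samples from an unknown distribution $p$ and must report some $v_j$ with $\|p-v_j\|_1\le\varepsilon$. In the proper case, $p$ is one of the known distributions. Following Aamand et al. (2023), we assume only that some $v^*\in\{v_1,\dots,v_k\}$ satisfies

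$$\|p-v^*\|_2\le \frac{\varepsilon}{2\sqrt n}. \tag{1}$$

Hypothesis selection algorithms solve the proper case with $O(\log(k)/\varepsilon^2)$ samples, but take time at least linear in $k$ (Devroye & Lugosi, 2001; Acharya et al., 2018; Aamand et al., 2026). Two works obtain sublinear sample complexity and sublinear query time together:

- Aamand et al. (2023, Theorem 3.1) handle arbitrary distributions with $\Theta\big(n/(\varepsilon^2(\log k)^{1/4})\big)$ samples, $\tilde O(nk^2)$ space and query time $\tilde O(n)+k^{1-1/(\log k)^{1/4}}$. They form $k$ overlapping groups of distributions. Each group has its own partition of the domain into heavy and light elements, and its own $\ell_2$ nearest neighbor search (NNS) structure. Half of the sample selects a group through the $\ell_\infty$ NNS structure of Indyk (2001), and the other half searches that group.
- Aamand et al. (2024) prove a lower bound in the list-of-points model. They also give a simple algorithm with a better tradeoff for the special case of distributions that are uniform on half of the domain.

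To our knowledge, the original argument is the only previous proof for arbitrary distributions.

**Our results.** We prove all the guarantees of the main theorem of Aamand et al. (2023) with a simpler data structure.

- The algorithm is one fixed change of coordinates followed by one $\ell_2$ NNS query. It needs no $\ell_\infty$ search, groups, heavy/light partition or sample splitting.
- Two lemmas replace the ten auxiliary lemmas of the original analysis. Beyond them we use two textbook tail bounds and Euclidean NNS, which the original proof also uses. These three tools are proved in Appendix C, so the paper is self-contained.

We keep one idea from Aamand et al. (2023): sampling noise that adds the same amount to every squared distance leaves a small relative gap, which NNS can detect. The square root is the classical variance-stabilizing transformation for Poisson counts (Bartlett, 1936; Anscombe, 1948), and Brown et al. (2010) use it for nonparametric density estimation. It has also been used to embed and hash fully specified distributions (Bhattacharya et al., 2009; Chen et al., 2019). Our contribution is to show that, with a shift much larger than the classical one, it reduces the present problem to Euclidean search even though most of the domain is never sampled.

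**Open questions.** We do not improve the tradeoff between samples and query time. In particular, we leave open the question of Aamand et al. (2024) of whether their lower bound can be matched for arbitrary distributions.

### 1.1 Preliminaries

We assume $n\le k\le n^{O(1)}$ and take $n$ sufficiently large. The accuracy $\varepsilon\in(0,2]$ may depend on $n$. Logarithms are natural, $\tilde O$ hides powers of $\log k$, and operations on reals have unit cost.

As in the original theorem, the number of samples is $\mathrm{Pois}(s)$. The counts $N_i\sim\mathrm{Pois}(s\,p(i))$ of the elements $i\in[n]$ are then independent. We write $\hat p(i)=N_i/s$, so that

$$\mathbb E\,\hat p=p,\qquad \mathbb E\|\hat p-p\|_2^2=\sum_i \frac{p(i)}{s}=\frac1s. \tag{2}$$

Query time is measured from the counts. For sublinear $s$, tallying them adds only $O(n)$ time with high probability.

The tail bounds we need are the Chernoff bound for Poisson variables and Hoeffding's inequality for sub-Gaussian variables (see Vershynin, 2018, Chapter 2).

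**Fact 1.1.** *If $N\sim\mathrm{Pois}(\lambda)$, then $\mathbb P[\,|\sqrt N-\sqrt\lambda|\ge t\,]\le 2e^{-t^2}$ for all $t\ge0$.*

**Fact 1.2.** *Let $Z\in\mathbb R^n$ have independent coordinates with $\mathbb P[|Z_i|\ge t\sigma]\le2e^{-t^2}$ for all $t\ge0$. Then $\mathbb E Z_i^{2m}\le 2\,m!\,\sigma^{2m}$ for all integers $m\ge1$. Moreover, for every unit vector $u$ and all $t\ge 0$,*

$$\mathbb P\big[\,|\langle Z-\mathbb EZ,u\rangle|\ge t\sigma\,\big]\le 2e^{-t^2/16}.$$

We use Euclidean locality-sensitive hashing in the following form. Any $\sqrt{1+\beta}$-approximate nearest neighbor meets its guarantee.

**Theorem 1.3** (Indyk & Motwani, 1998; Datar et al., 2004; Har-Peled et al., 2012). *There is an absolute constant $c_0>0$ with the following property. Given $k$ points in $\mathbb R^n$, $R>0$ and $\beta\in[1/\log k,1]$, one can build a randomized data structure in $\tilde O(nk+k^2)$ time and space with query time $\tilde O(n+k^{1-c_0\beta})$. For each fixed query $x$ whose nearest data point is at distance $d\le R$, with probability $1-O(1/\log k)$ it returns a data point $y$ such that*

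$$\|x-y\|_2^2\le d^2+\beta R^2 .$$

## 2 Motivating our algorithm

This section is not used in the proof.

Returning the $\ell_2$ nearest neighbor of $\hat p$ fails because of heavy elements (Aamand et al., 2023, Lemma 2.2). A coordinate of constant mass fluctuates by about $1/\sqrt s$, which exceeds the distance $\varepsilon/\sqrt n$ that we need to resolve.

Taking square roots removes this difficulty. By Fact 1.1, $\sqrt{N_i}$ fluctuates by $O(1)$ however large $p(i)$ is. However, the plain square root is badly biased on light elements. Let $p$ put mass $1/2$ on one element and spread the rest evenly, and let $q$ put all its mass on that element. For $1\ll s\ll n$ we have $\langle\sqrt{\hat p},\sqrt p\rangle\approx 1/2$ and $\langle\sqrt{\hat p},\sqrt q\rangle\approx1/\sqrt2$. The search therefore prefers $q$, although $\|p-q\|_1=1$.

We want a map that is nearly linear on small probabilities and grows like a square root on large ones. A shifted square root has both properties.

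## 3 Main algorithm and proof intuition

Define

$$\gamma=n^{-3/4},\qquad \phi(a)=2\sqrt{\gamma}\,\sqrt{a+\gamma}\quad(a\ge0),$$

and let $\Phi$ apply $\phi$ to each coordinate of a nonnegative vector. The factor $2\sqrt\gamma$ makes $\phi'(0)=1$. We also write

$$r=\frac{\varepsilon}{\sqrt n},\qquad \alpha=sr^2=\frac{s\varepsilon^2}{n}.$$

After the map, $v^*$ is within distance $r/2$ of $p$, while every incorrect answer is at distance at least $(1-o(1))r$. The query $\Phi(\hat p)$ differs from $\Phi(p)$ by a noise vector of squared length $O(r^2/\alpha)$. This vector may be long, but its component in any fixed direction is $o(r)$. It therefore adds almost the same amount to each squared distance, and a $(1+\Theta(\alpha))$-approximate search suffices.

**Theorem 3.1.** *There is an absolute constant $K$ such that the following holds for*

$$s=\frac{Kn}{\varepsilon^2(\log k)^{1/4}}.$$

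*Algorithm 1 uses $\tilde O(k^2)$ time and space, and Algorithm 2 has query time $\tilde O(n)+k^{1-1/(\log k)^{1/4}}$. For every $p$ satisfying (1), with probability $1-o(1)$ the output $\tilde v$ satisfies $\|p-\tilde v\|_1\le\varepsilon$.*

In particular, for fixed $\varepsilon$ and $k\ge n^{1.01}$, we use $o(n)$ samples and $o(k)$ query time. From now on $s$ is as in the theorem, so $\alpha=K(\log k)^{-1/4}\le1$.

> **Algorithm 1: Preprocessing**
>
> **Input:** distributions $v_1,\dots,v_k$.
>
> 1. Compute $\Phi(v_1),\dots,\Phi(v_k)$.
> 2. Store them in the structure of Theorem 1.3, with $R^2=3/s$ and $\beta=\alpha/10$.

> **Algorithm 2: Query**
>
> **Input:** the counts of $\mathrm{Pois}(s)$ samples from $p$.
>
> 1. Query the structure with $\Phi(\hat p)$.
> 2. If it answers $\Phi(v_j)$, return $\tilde v=v_j$.

We state the two lemmas in Sections 3.1 and 3.2 and then deduce the theorem. Their proofs are in Appendices A and B.

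### 3.1 Auxiliary lemma for distances

The first lemma places distances after the map between the $\ell_2$ distance, in which the promise is stated, and the rescaled $\ell_1$ distance, in which the goal is stated.

**Lemma 3.2.** *For all distributions $p,v$ over $[n]$,*

$$\frac{\|p-v\|_1}{\sqrt{n+1/\gamma}}\le\|\Phi(p)-\Phi(v)\|_2\le\|p-v\|_2 .$$

### 3.2 Auxiliary lemma for sampling noise

The second lemma bounds the length of the noise and its components in $k$ given directions. It holds for every distribution $p$.

**Lemma 3.3.** *Let $Z=\Phi(\hat p)-\Phi(p)$, and fix $w_1,\dots,w_k\in\mathbb R^n$. With probability $1-o(1)$,*

$$\|Z\|_2^2\le \frac2s\qquad\text{and}\qquad|\langle Z,w_j\rangle|\le\frac r{20}\|w_j\|_2\quad\text{for all } j\in[k].$$

**Putting it all together: Proof of Theorem 3.1.** Let $w_j=\Phi(p)-\Phi(v_j)$ and $d_j=\|w_j\|_2$. Fix a sample for which the conclusion of Lemma 3.3 holds. Since $\Phi(\hat p)-\Phi(v_j)=Z+w_j$, expanding the square gives, for every $j$,

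$$\Big|\,\|\Phi(\hat p)-\Phi(v_j)\|_2^2-\|Z\|_2^2-d_j^2\,\Big|\le 0.1\,r d_j. \tag{3}$$

For $v_j=v^*$, Lemma 3.2 and (1) give $d_j\le r/2$. Hence

$$\|\Phi(\hat p)-\Phi(v^*)\|_2^2\le\|Z\|_2^2+0.3r^2\le 3/s=R^2 .$$

The sample is independent of the data structure, so Theorem 1.3 applies, with $\beta R^2=0.3r^2$. With probability $1-o(1)$, the output $\tilde v=v_\ell$ satisfies

$$\|\Phi(\hat p)-\Phi(v_\ell)\|_2^2\le\|Z\|_2^2+0.6r^2 .$$

By (3), $d_\ell(d_\ell-0.1r)\le0.6r^2$, which forces $d_\ell<0.9r$. Lemma 3.2 now yields

$$\|p-\tilde v\|_1\le0.9\,r\sqrt{n+n^{3/4}}=0.9\,\varepsilon\sqrt{1+n^{-1/4}}\le\varepsilon .$$

Evaluating $\Phi$ takes $O(n)$ time, so preprocessing uses $\tilde O(nk+k^2)=\tilde O(k^2)$ time and space. Take $K=20/c_0$. The query time is then $\tilde O\big(n+k^{1-2/(\log k)^{1/4}}\big)$. This is within the claimed bound, because $k^{1/(\log k)^{1/4}}=e^{(\log k)^{3/4}}$ grows faster than every power of $\log k$. ∎

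## 4 Conclusion

Under the promise (1), density estimation with sublinear samples and query time reduces to a single Euclidean nearest neighbor query. The map $\Phi$ depends only on $n$. Its square root controls the variance of large coordinates, and its shift controls the bias of small ones, so neither the algorithm nor the proof has to distinguish the two.

## A Omitted Proof of Section 3.1

**Proof of Lemma 3.2.** For $a,b\ge0$,

$$|\phi(a)-\phi(b)|=\frac{2\sqrt\gamma\,|a-b|}{\sqrt{a+\gamma}+\sqrt{b+\gamma}}\le\min\Big\{|a-b|,\ 2\sqrt\gamma\,\big|\sqrt a-\sqrt b\big|\Big\}. \tag{4}$$

The first term of the minimum gives the upper bound. For the lower bound we follow the classical comparison of total variation and Hellinger distance. By the equality in (4) and Cauchy–Schwarz,

$$\|p-v\|_1^2\le\|\Phi(p)-\Phi(v)\|_2^2\cdot\sum_i\frac{\big(\sqrt{p(i)+\gamma}+\sqrt{v(i)+\gamma}\big)^2}{4\gamma}.$$

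The sum is at most $\sum_i\frac{2p(i)+2v(i)+4\gamma}{4\gamma}=n+1/\gamma$. ∎

## B Omitted Proof of Section 3.2

**Proof of Lemma 3.3.** The coordinates of $Z$ are independent. Put $\sigma=2\sqrt{\gamma/s}$. By (4),

$$|Z_i|\le|\hat p(i)-p(i)|\qquad\text{and}\qquad|Z_i|\le\sigma\,\big|\sqrt{N_i}-\sqrt{s\,p(i)}\big| .$$

The first inequality and (2) give $\mathbb E\|Z\|_2^2\le1/s$. The second and Fact 1.1 show that Fact 1.2 applies to $Z$. In particular, $\mathbb EZ_i^2\le2\sigma^2$ and $\mathbb EZ_i^4\le4\sigma^4$.

*Length.* By independence, $\mathrm{Var}\big(\|Z\|_2^2\big)\le4n\sigma^4$. Chebyshev's inequality gives

$$\mathbb P\big[\|Z\|_2^2>2/s\big]\le4n\sigma^4s^2=64n\gamma^2=64/\sqrt n .$$

*Bias.* The function $\phi^2$ is affine and $\mathbb E\hat p=p$, so $\mathbb E\big[(\phi(p(i))+Z_i)^2\big]=\phi(p(i))^2$. That is,

$$2\phi(p(i))\,\mathbb EZ_i=-\mathbb EZ_i^2 .$$

Since $\phi\ge2\gamma$,

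$$\|\mathbb EZ\|_2^2\le\sum_i\frac{(\mathbb EZ_i^2)^2}{16\gamma^2}\le\frac{2\sigma^2}{16\gamma^2}\,\mathbb E\|Z\|_2^2\le\frac1{2\gamma s^2}.$$

*Directions.* Apply Fact 1.2 with $t=6\sqrt{\log k}$ and take a union bound. With probability at least $1-2/k$, every nonzero $w_j$ satisfies

$$\frac{|\langle Z,w_j\rangle|}{\|w_j\|_2}\le\|\mathbb EZ\|_2+6\sigma\sqrt{\log k}\le r\left(\frac1{\sqrt{2\alpha\gamma s}}+12\sqrt{\frac{\gamma\log k}{\alpha}}\right),$$

where we used $r^2=\alpha/s$. We have $\gamma=n^{-3/4}$, $s\ge\alpha n/4$ and $1/\alpha\le\log k=O(\log n)$. The expression in parentheses is therefore $\tilde O(n^{-1/8})$, which is below $1/20$ for large $n$. ∎

## C Omitted Proofs of Section 1.1

These arguments are standard. We include them so that the constants, and the uniformity of Theorem 1.3 as $\beta\to0$, can be checked directly.

**Proof of Fact 1.1.** The case $\lambda=0$ is trivial, so let $\lambda>0$. For $y>0$ put $z=\sqrt{y/\lambda}$. Since $\log z\ge1-1/z$,

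$$\mathbb E\,z^{N-y}=e^{\lambda(z-1)-y\log z}\le e^{-(\sqrt y-\sqrt\lambda)^2}.$$

By Markov's inequality, this bounds $\mathbb P[N\ge y]$ when $y\ge\lambda$ and $\mathbb P[N\le y]$ when $y\le\lambda$. The latter bound also holds at $y=0$, as $\mathbb P[N=0]=e^{-\lambda}$. Take $\sqrt y=\sqrt\lambda\pm t$, noting that the lower tail is empty if $t>\sqrt\lambda$. ∎

**Proof of Fact 1.2.** Rescale so that $\sigma=1$. Integrating the tail gives $\mathbb EZ_i^{2m}\le\int_0^\infty 2m\,x^{m-1}e^{-x}\,dx=2\,m!$. Let $Z_i'$ be an independent copy of $Z_i$. The odd moments of $Z_i-Z_i'$ vanish, and its moment of order $2m$ is at most $4^m\cdot2\,m!$. By Jensen's inequality and $(2m)!\ge2(m!)^2$,

$$\mathbb Ee^{\theta(Z_i-\mathbb EZ_i)}\le\mathbb Ee^{\theta(Z_i-Z_i')}\le1+\sum_{m\ge1}\frac{(4\theta^2)^m\cdot 2\,m!}{(2m)!}\le e^{4\theta^2}.$$

Independence gives $\mathbb Ee^{\theta\langle Z-\mathbb EZ,u\rangle}\le e^{4\theta^2}$. Apply Markov's inequality with $\theta=\pm t/8$. ∎

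**Proof of Theorem 1.3.** Let $\eta=\beta/9$. We first fix a radius $\rho>0$ and show how to find a point within $(1+\eta)\rho$ of $x$ when $d\le\rho$.

*Signatures.* Let $h(x)=\lfloor\langle g,x\rangle/\rho+U\rfloor$, where $g$ is a standard Gaussian vector and $U$ is an independent uniform variable in $[0,1]$. Then

$$\mathbb P[h(x)=h(y)]=\psi(\|x-y\|_2/\rho),\qquad\psi(t)=\mathbb E\max\{0,1-t|G|\},\quad G\sim N(0,1).$$

The function $\psi$ is decreasing, and

$$3\delta:=\psi(1)-\psi(1+\eta)\ge\eta\,\mathbb E\big[|G|\,\mathbf 1_{|G|\le1/2}\big]=\Omega(\beta).$$

Put $P_1=\psi(1)-\delta$ and $P_2=\psi(1)-2\delta$. Both lie in $[\psi(2),\psi(1)]\subset(0,1)$.

The signature of a point is its list of values under $\lceil\delta^{-2}\log k\rceil=\tilde O(1)$ independent copies of $h$. Let $A(y)$ be the fraction of positions at which the signatures of $x$ and $y$ agree. By Hoeffding's inequality, with probability at least $1-2/k$, every data point has $A(y)$ within $\delta$ of its mean. Fix such signatures. The nearest point then has $A(y)\ge P_1$, and every point with $A(y)>P_2$ is a valid answer.

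*Tables.* Let $m=\lceil\log k/\log(1/P_2)\rceil=\Theta(\log k)$ and $L=\lceil P_1^{-m}\log k\rceil$. Build $L$ independent tables, each of which buckets the data points by $m$ independent uniformly random positions of their signatures. A point $y$ shares the bucket of $x$ in a given table with probability $A(y)^m$. The query scans its $L$ buckets and returns the first $y$ with $A(y)>P_2$, giving up after $L\lceil\log k\rceil$ entries.

The nearest point is absent from all these buckets with probability at most $(1-P_1^m)^L\le1/k$. The expected number of entries with $A(y)\le P_2$ is at most $LkP_2^m\le L$, so they exhaust the budget with probability at most $1/\log k$. Finally,

$$P_1^{-m}=P_2^{-m}(1-\delta/P_1)^m\le\frac{k}{P_2}\,e^{-\delta m}=O(k^{1-c_0\beta})$$

for an absolute constant $c_0>0$. Thus a query takes $\tilde O(n+L)=\tilde O(n+k^{1-c_0\beta})$ time, and construction takes $\tilde O(nk+Lk)=\tilde O(nk+k^2)$ time and space.

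*Radii.* Build this structure for each of the $O(\log k)$ radii with $\rho^2=j\beta R^2/3$, $1\le j\le\lceil3/\beta\rceil$. Query all of them and return the answer closest to $x$, or an arbitrary data point if there is none. The smallest of these radii with $\rho\ge d$ satisfies $\rho^2\le d^2+\beta R^2/3\le4R^2/3$. With probability $1-O(1/\log k)$, its structure returns a point at squared distance at most

$$(1+\eta)^2\rho^2\le(1+\beta/4)\rho^2\le d^2+\beta R^2 .\qquad∎$$
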